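\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\e}{\mathbf{e}}

\title{On multilevel block iterative methods of linear cost for upwind
discretizations of the linearized Euler equations and Friedrichs systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order upwind discretizations of symmetric hyperbolic
systems on a Cartesian grid of $N$ cells in a box, with characteristic
boundary conditions. We construct a block iterative method that solves the
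resulting linear system to relative accuracy $\varepsilon$ in the energy norm
with $O(N\log(1/\varepsilon))$ arithmetic operations, in any dimension. The
coefficients are either constant, with a nonsingular diagonal block, or
Lipschitz and positive in the sense of Friedrichs. No lower bound on the wave
speeds or on the numerical viscosity is needed. For the Euler equations
linearized at a constant nonzero velocity, the bound is therefore independent
of the Mach number and the flow direction, and it covers sonic and
grid-aligned flow. We also prove that the classical aggregation multigrid
cycle of index three, with sufficiently damped block Jacobi or parallel
multisplitting smoothing, converges at a mesh-independent rate. This second
result allows rough coefficients, but assumes divergence-free fluxes and a
uniformly definite numerical viscosity. The constants in both results are large.
\end{abstract}

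\section{Introduction}
Our subject is the cost of solving
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A$ is an $N\times N$ block matrix with $k\times k$ blocks, obtained by
upwind discretization of a symmetric hyperbolic system. The model case is
\begin{equation}\label{euler}
(Au)(i)=\sum_{\alpha=1}^d\Big[\Phi_\alpha^+\big(u(i)-u(i-\e_\alpha)\big)
+\Phi_\alpha^-\big(u(i)-u(i+\e_\alpha)\big)\Big]
\end{equation}
on a box of cells, with $u=0$ outside the box. The split flux matrices
$\Phi_\alpha^\pm$ are Hermitian positive semidefinite. They need not commute
and may be singular. Systems of this kind occur in the multigrid method of
Hemker and Spekreijse \cite{HS} for the Euler equations.

Elsner and Mehrmann \cite{EM} introduced generalized $M$-matrices in order to
prove that block relaxation converges for such systems, and Nabben \cite{Na}
extended their theory to generalized $H$-matrices. Reusken \cite{Re} obtained
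quantitative Gauss--Seidel estimates in one dimension. Zhang, Luo and Xu
\cite{ZLX}, whose paper is our starting point, studied parallel multisplitting
methods and applied them to \eqref{euler} with $d=2$. All this work concerns a
single grid, and none of its theorems is used below. It leaves open whether
\eqref{sys} can be solved with work proportional to $N$ when $d\ge2$.

Fourier analysis has identified two obstacles. First, a coarse grid doubles the
numerical viscosity, so that only half of certain smooth errors is corrected
\cite{BY}. Second, standard coarsening fails when a wave is aligned with the
grid \cite{Mu}. In a system, different waves degenerate in different
directions, and with variable coefficients they do so in different places.

The rigorous results closest to ours are for scalar equations. Notay
\cite{No1,No2} proved two-grid bounds for aggregation applied to $M$-matrices
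with nonnegative row and column sums. Olshanskii and Reusken \cite{OR} analysed
a multigrid method for a model problem with flow along the grid. Cohen et al.\
\cite{Co} solved directed Laplacian systems in almost linear time. For matrix
weights, however, Kyng and Zhang \cite{KZ} showed that Laplacian-like systems
on general graphs are as hard as arbitrary linear systems. The nonsymmetric
multilevel theories of Manteuffel and Southworth \cite{MS} and of Nabben and
Rooch \cite{NR} assume approximation, stability or smoothing properties on every
level. For upwind systems with variable coefficients, the general bounds known
to us are superlinear, such as $O(N^{3/2})$ for nested dissection in the plane
\cite{Ge}.

We study two methods. The first uses a splitting $A=S+Z$ with $S$
skew-Hermitian, and a Hermitian positive definite matrix $G$:
\begin{equation}\label{tseng}
p=(G+S)^{-1}(b-Ax),\qquad x\leftarrow x+p-G^{-1}Zp .
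\end{equation}
This is the forward--backward--forward iteration of Tseng \cite{Ts} in the
metric $G$. Our contribution is the choice of $S$ and $G$. For a coarsening
factor $L$, the matrices $G+S$ and $G$ decouple into one upwind problem on at
most $N/L^d$ cells and independent upwind problems of lower dimension. The
decoupling recalls Hackbusch's frequency decomposition \cite{Ha} and Mulder's
multiple semicoarsening \cite{Mu}. Only $O(L\log L)$ steps are needed, however
degenerate the blocks are. Since $L\log L\ll L^d$, recursion gives linear cost
for slowly varying coefficients (Theorem \ref{main1}). This covers every
matrix \eqref{euler} with nonsingular diagonal block, and Friedrichs systems
\cite{Fr} with Lipschitz coefficients.

The second method is the classical multigrid cycle with piecewise constant
transfer and Galerkin coarse matrices. Its smoother is a parallel
multisplitting block AOR step of the type considered in \cite{ZLX},
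\begin{equation}\label{baor}
x\leftarrow x+\tau\sum_{s}W_s(D-\tau_sL_s)^{-1}(b-Ax),
\qquad 0\le\tau_s\le\tau,\quad \tau>0 .
\end{equation}
Here $D$ is the block diagonal of $A$, and $L_s$ is obtained from $D-A$ by
setting some blocks to zero. The weights $W_s=\operatorname{diag}(w_s^iI_k)\ge0$
sum to $I$. Taking all $\tau_s=0$ gives damped block Jacobi. For generalized
$M$-matrices with semidefinite block row and column sums, we bound the
convergence of the sufficiently damped cycle, on any number of levels, by a
constant that involves only the Hermitian part of $A$ (Theorem \ref{main2}).

Section 2 contains the definitions and Section 3 the two main theorems.
Section 4 applies them to partial differential equations, Section 5 gives
examples, and Section 6 concludes.

\section{Preliminaries}
We write $\re X=(X+X^H)/2$, and $X\ge0$ if $X$ is Hermitian positive
semidefinite; then $\|u\|_X=(u^HXu)^{1/2}$. Euclidean and spectral norms are
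denoted by $|\cdot|$. Throughout, $H=\re A$ is positive definite and
$\|\cdot\|=\|\cdot\|_H$ is the \emph{energy norm}. Operations are counted in
exact arithmetic.

Let $\Gamma=\prod_{\alpha=1}^d\{1,\dots,n_\alpha\}$ and $N=\#\Gamma$. Functions
$u:\Gamma\to\C^k$ are extended by zero. An \emph{$\alpha$-edge} is a pair
$e=(e_-,e_+)$ with $e_+=e_-+\e_\alpha$ and at least one end in $\Gamma$. We put
$\partial_eu=u(e_+)-u(e_-)$.

\begin{definition}
A matrix $A$ with $H>0$ is an \emph{upwind matrix} if
\begin{equation}\label{form}
v^HAu=\sum_e\Big[(\partial_ev)^HQ_e\,\partial_eu+v(e_-)^HF_eu(e_+)
-v(e_+)^HF_eu(e_-)\Big]+\sum_{i\in\Gamma}v(i)^HR_iu(i),
\end{equation}
where $Q_e,F_e$ are Hermitian, $-Q_e\le F_e\le Q_e$ and $\re R_i\ge0$. We write
$A\in\U(d,k,\Lambda)$ if, for some given $\rho\ge0$, we have $\re R_i\ge\rho I$
for all $i$, and each of $Q_e,F_e,R_i$ changes by at most $\Lambda\rho$ in norm
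when $e$ or $i$ is translated by one cell. For $d=0$ the matrix is a single
block.
\end{definition}

Constant coefficients are included, with $\rho=\Lambda=0$. Writing
$2F_e=(Q_e+F_e)-(Q_e-F_e)$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{FQ}
|y^HF_ex|\le\|x\|_{Q_e}\|y\|_{Q_e}.
\end{equation}

\begin{definition}
An \emph{$\eta$-solver} for $A$ is an algorithm that evaluates a linear map
$b\mapsto Bb$ with $\|I-BA\|_H\le\eta$.
\end{definition}

Applying an $\eta$-solver $m$ times to the successive residuals gives an
$\eta^m$-solver.

\begin{definition}[cf.\ \cite{EM}]
A block matrix $A=[A_{ij}]$ with $H>0$ is \emph{doubly dominant} if all its
blocks are Hermitian, $A_{ij}\le0$ for $i\ne j$, and $\sum_jA_{ij}\ge0$ and
$\sum_jA_{ji}\ge0$ for all $i$.
\end{definition}

Let $A$ be doubly dominant. Take successively coarser partitions of the block
indices into aggregates, numbered $\ell=0,\dots,J$ and starting with
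singletons. Let $V_0\supset\dots\supset V_J$ be the spaces of vectors that are
constant on the aggregates. We identify $v\in V_\ell$ with its list of values
when convenient. The Galerkin matrix on $V_\ell$ has the blocks
$\sum_{i\in I,\,j\in I'}A_{ij}$ and is again doubly dominant. Let $D_\ell$ be
its block diagonal, and give $V_\ell$ the inner product
$(u,v)_\ell=2v^HD_\ell u$, with norm $|\cdot|_\ell$. Define
$\pi_\ell,T_\ell:V_0\to V_\ell$ by
\[
v^HA\pi_\ell x=v^HAx=(T_\ell x,v)_\ell\qquad(v\in V_\ell).
\]
Then $T_\ell=T_\ell\pi_\ell$, and $\pi_i\pi_\ell=\pi_\ell\pi_i=\pi_\ell$ for
$i\le\ell$.

Let $M_\ell$ be the error operator on $V_0$ of one step \eqref{baor} for the
Galerkin system on $V_\ell$. For block Jacobi, $M_\ell=I-2\tau T_\ell$. The
\emph{classical cycle} of index $\gamma\ge2$, with $\nu=\nu_1+\nu_2\ge1$
smoothing steps, has the error operator $E_0$ defined by
\begin{equation}\label{cycle}
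E_J=I-\pi_J,\qquad E_\ell=M_\ell^{\nu_2}E_{\ell+1}^{\gamma}M_\ell^{\nu_1}.
\end{equation}
The next condition is a weighted form of the stable decomposition property of
subspace correction methods \cite{Xu}. It depends on $A$ only through $H$.

\begin{definition}\label{stable}
The hierarchy is \emph{$\kappa$-stable}, where $\kappa\ge1$, if for all $j$
every $g\in V_j$ has a decomposition $g=\sum_{\ell=j}^Jg_\ell$ with
$g_\ell\in V_\ell$ and
$\sum_{\ell=j}^{J-1}\gamma^{j-\ell}|g_\ell|_\ell^2\le\kappa\|g\|^2$.
\end{definition}

\section{Main results}
We begin with the method \eqref{tseng}. The first lemma is an inexact version
of the basic estimate of \cite{Ts}.

\begin{lemma}\label{fbf}
Let $A=S+Z$ with $S^H=-S$, and let $G>0$ satisfy
\begin{equation}\label{GZ}
|v^HZu|\le\tfrac12\|u\|_G\|v\|_G\quad\text{for all }u,v,\qquad G\le\mu H .
\end{equation}
Put $\eta=1/(24\mu)$ and replace the two inverses in \eqref{tseng} by
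$\eta$-solvers. Then $m=\lceil8\mu\ln(24\mu^{3/2})\rceil$ steps starting from
$x=0$ form an $\eta$-solver for $A$.
\end{lemma}

\begin{proof}
Since $H=\re Z\le G/2$, we have $\mu\ge2$. Suppose first that the inverses are
exact. Let $y=x-A^{-1}b$ and $y'=y+p$, so that the new error is
$y^+=y'-G^{-1}Zp$. From $(G+S)p=-Ay$ we get $G(y^+-y)=-Ay'$. Hence
\[
\|y^+\|_G^2-\|y\|_G^2=\|y^+-y'\|_G^2-\|p\|_G^2-2\|y'\|_H^2
\le-\tfrac34\|p\|_G^2-\tfrac2\mu\|y'\|_G^2\le-\tfrac1{2\mu}\|y\|_G^2 .
\]
Thus $\|y^+\|_G\le(1-\frac1{4\mu})\|y\|_G$ and
$\|p\|_G\le\frac2{\sqrt3}\|y\|_G$.

Both $G+S$ and $G$ have Hermitian part $G$. The inexact solvers therefore
change $y^+$ by at most $(2+\eta/2)\eta\|p\|_G\le3\eta\|y\|_G$ in the $G$-norm.
So each step contracts by $1-\frac1{8\mu}$ in that norm. After $m$ steps the
relative error in the energy norm is at most $\mu^{1/2}e^{-m/(8\mu)}\le\eta$.
\end{proof}

The next lemma provides the splitting. Its estimates are made along single
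grid lines. They never compare the viscosity in one direction with that in
another, which is why no nondegeneracy is needed.

\begin{lemma}\label{split}
Let $L\ge2$ be an integer, $\Lambda_0=1/(14d^2L)$ and $A\in\U(d,k,\Lambda_0)$.
There are $S=-S^H$ and $G>0$ that satisfy \eqref{GZ} with $Z=A-S$ and
$\mu=\mu_dL$, where $\mu_d$ depends only on $d$. After a unitary change of
basis that acts separately on boxes of side at most $L$, each of $G$ and $G+S$
is a direct sum of
\begin{enumerate}
\item[\rm(a)] at most one matrix in $\U(d,k,\Lambda_0)$, on at most $N/L^d$
cells, and
\item[\rm(b)] matrices in classes $\U(d',k',1)$ with $d'<d$ and $k'\le kL^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: freezing the coefficients.}
Divide $\{1,\dots,n_\alpha\}$ into $\lfloor n_\alpha/L\rfloor$ consecutive
\emph{full} intervals of length $L$, followed by a possibly empty \emph{short}
interval. Along every line in direction $\alpha$, let $P_\alpha$ replace a
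function by its mean on each full interval and by zero on the short one. This
is an orthogonal projection. The \emph{position} $t\in\{0,\dots,n_\alpha\}$ of
an $\alpha$-edge $e$ is the $\alpha$th coordinate of $e_-$. The edge is
\emph{cut} if $L$ divides $t$. Otherwise it is an \emph{inner} edge of the
interval containing $t$.

Let $\bar R_i$ be the value of $R$ at the cell obtained by moving each
coordinate of $i$ to the first point of its interval. Let $\bar Q_e,\bar F_e$
be the values of $Q,F$ at the edge obtained by moving the position to
$L\lfloor t/L\rfloor$ and the other coordinates to the first points of their
intervals. Put $\delta=\Lambda_0\rho$. Every coefficient changes by at most
$dL\delta$. Since $H\ge\rho I$, the matrix $\bar A$ with the frozen
coefficients satisfies
\begin{equation}\label{frozen}
|A-\bar A|\le(6d+1)dL\delta\le\rho/2,\qquad \re\bar A\le\tfrac32H .
\end{equation}

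\emph{Step 2: estimates on one line.}
Fix a line in direction $\alpha$; in this step all sums and norms refer to that
line. Write $P=P_\alpha$ and $\|\cdot\|_e=\|\cdot\|_{\bar Q_e}$. Let $c_e=1$ on
cut edges and $c_e=L$ on inner edges, and put
\[
g(v)=\sum_{\rm cut}\|\partial_ePv\|_e^2+L\sum_{\rm inner}\|\partial_ev\|_e^2,
\qquad \hat g(v)=\sum_ec_e\|\partial_ev\|_e^2 .
\]
On the inner edges of an interval $I$ and on the cut edge just below it,
$\bar Q_e$ has a single value $Q_I$. On the cut edge just above a full interval
$I$, it differs from $Q_I$ by at most $L\delta\le\rho$.

Let $w=v-Pv$ and $t\in I$. If $I$ is full, $w(t)$ is a mean of differences
$v(t)-v(t')$ with $t'\in I$. If $I$ is short, $w(t)=v(t)-v(n_\alpha+1)$. In
both cases $\|w(t)\|_{Q_I}^2$ is at most $L$ times the sum of
$\|\partial_ev\|_e^2$ over the inner edges of $I$. Each interval meets at most
two cut edges and has fewer than $L$ inner edges. Since $|w|\le|v|$, it follows
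that
\begin{equation}\label{trace}
\sum_ec_e^{-1}\big(\|w(e_-)\|_e^2+\|w(e_+)\|_e^2\big)
\le4L\sum_{\rm inner}\|\partial_ev\|_e^2+\rho|v|^2 .
\end{equation}
Using $\partial_ev=\partial_ePv+\partial_ew$ on the cut edges, we deduce
\begin{equation}\label{equiv}
\hat g(v)\le18\big(g(v)+\rho|v|^2\big),\qquad
g(v)\le18\big(\hat g(v)+\rho|v|^2\big).
\end{equation}

Let $s(u,v)$ be the skew-Hermitian form given by the terms of \eqref{form} that
contain $\bar F_e$. Indexing edges by their position, we have
\[
s(u,v)=\sum_e\big(v(e_-)+v(e_+)\big)^H\bar F_e\,\partial_eu
+\sum_tv(t)^H(\bar F_t-\bar F_{t-1})u(t),
\]
and $|\bar F_t-\bar F_{t-1}|\le\rho$. Apply \eqref{FQ}, the Cauchy--Schwarz
inequality with weights $c_e$, and \eqref{trace}--\eqref{equiv}. With an
absolute constant $C$, this gives
\[
|s(u,v-Pv)|\le C\big(g(u)+\rho|u|^2\big)^{1/2}\big(g(v)+\rho|v|^2\big)^{1/2}.
\]
Now $s(u,v)-s(Pu,Pv)=s(u,v-Pv)-\overline{s(Pv,u-Pu)}$ and $g(Pv)\le g(v)$.
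Hence
\begin{equation}\label{skew}
|s(u,v)-s(Pu,Pv)|
\le2C\big(g(u)+\rho|u|^2\big)^{1/2}\big(g(v)+\rho|v|^2\big)^{1/2}.
\end{equation}

\emph{Step 3: the splitting.}
Let $S_\alpha$ be the matrix of $s$ summed over all lines in direction
$\alpha$. Define $S$ and a Hermitian matrix $G_0$ by
\[
S=\sum_\alpha P_\alpha S_\alpha P_\alpha
+\operatorname{diag}(\bar R_i-\re\bar R_i),\qquad
v^HG_0v=\sum_{\text{all lines}}g(v)+\sum_iv(i)^H(\re\bar R_i+L\rho I)v(i).
\]
Then
\[
Z=(A-\bar A)+\re\bar A+\sum_\alpha(S_\alpha-P_\alpha S_\alpha P_\alpha).
\]
The three terms are controlled by \eqref{frozen}, \eqref{equiv} and
\eqref{skew}, respectively. So
$|v^HZu|\le\frac K2\|u\|_{G_0}\|v\|_{G_0}$ with some $K\ge1$ that depends only
on $d$. In the other direction, \eqref{equiv} and \eqref{frozen} give
\[
G_0\le18L\re\bar A+(18d+L)\rho I\le(28+9d)LH .
\]
Thus $G=KG_0$ satisfies \eqref{GZ} with $\mu_d=(28+9d)K$, and $G\ge2H>0$.

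\emph{Step 4: decoupling.}
The space $\C^{n_\alpha}$ is the orthogonal sum of the range of $P_\alpha$ and
of the spaces $\mathcal W_{\alpha,I}$ of functions supported on one interval
$I$ and annihilated by $P_\alpha$. Choose the range of $P_\alpha$ for $\alpha$
in a set $\mathcal D$, and one space $\mathcal W_{\beta,I_\beta}$ for each
$\beta\notin\mathcal D$. Call the tensor product of these spaces with $\C^k$ a
\emph{sector}. The sectors decompose the space of grid functions orthogonally.

Both $G$ and $S$ leave every sector invariant. Indeed, $\bar R_i$ is constant
on boxes, and the coefficients on a line depend only on the intervals that
contain its transversal coordinates. Along a line in direction $\alpha$, the cut
terms of $g$ and the form $s(Pu,Pv)$ involve only the range of $P_\alpha$,
while the inner edges of $I$ involve only $\mathcal W_{\alpha,I}$.

In the range of $P_\alpha$ use the basis $L^{-1/2}1_I$, and in the other
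factors use any orthonormal bases. On a nonzero sector, the matrix $G+\chi S$
with $\chi\in\{0,1\}$ then has the form \eqref{form} on the grid
$\prod_{\alpha\in\mathcal D}\{1,\dots,\lfloor n_\alpha/L\rfloor\}$, with
\begin{gather*}
Q'=KL^{-1}\bar Q\otimes I,\qquad F'=\chi L^{-1}\bar F\otimes I,\\
R'=\Big(\tfrac{K+\chi}2\bar R+\tfrac{K-\chi}2\bar R^H+KL\rho I\Big)\otimes I
+KL\sum_{\beta\notin\mathcal D}Q_{I_\beta}\otimes\Delta_\beta .
\end{gather*}
Here $\bar Q,\bar F$ are taken on the corresponding cut edges, and
$\bar R,Q_{I_\beta}$ on the corresponding box. The fixed matrix $\Delta_\beta$
represents $\sum_{\rm inner}|\partial_ew|^2$ on the factor
$\mathcal W_{\beta,I_\beta}$, so $0\le\Delta_\beta\le4I$.

We have $-Q'\le F'\le Q'$, and $\re R'\ge\rho'I$ with $\rho'=KL\rho$. A
translation by one coarse cell changes the frozen coefficients by at most
$L\delta$. It therefore changes $Q'$, $F'$ and the first term of $R'$ by at most
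$KL\delta=\Lambda_0\rho'$. If $\mathcal D=\{1,\dots,d\}$, there is no other
term, and we obtain (a). Otherwise $R'$ changes by at most
$(1+4dL)\Lambda_0\rho'\le\rho'$, and we obtain (b).
\end{proof}

\begin{theorem}\label{main1}
Every $A\in\U(d,k,\Lambda)$ has, for $0<\varepsilon\le\frac12$, an
$\varepsilon$-solver that uses at most
\[
C(d,\Lambda)\,k^3N\log(1/\varepsilon)
\]
arithmetic operations, including the setup. The constant depends only on $d$
and $\Lambda$.
\end{theorem}

\begin{proof}
We use induction on $d$. For $d\le1$ the matrix is block tridiagonal. Since
$H>0$, elimination without pivoting solves the system exactly in $O(k^3N)$
operations.

Let $d\ge2$, and take $\eta$ and $m$ from Lemma \ref{fbf} with $\mu=\mu_dL$.
Since $m=O(L\log L)$, we can fix $L$, depending only on $d$, so that
$4m\le L^d$.

Suppose first that $A\in\U(d,k,\Lambda_0)$. We construct an $\eta$-solver by
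recursion on $N$, applying Lemma \ref{fbf} to the splitting of Lemma
\ref{split}. A direct sum of $\eta$-solvers is an $\eta$-solver, so the
summands can be treated separately. For those of type (b) we use the induction
hypothesis on $d$. Their orders add up to at most $kN$ and $k'\le kL^d$, so
together they cost $O(k^3N)$ per step. The same bound holds for forming the
summands, changing the basis and multiplying by $A$ and $Z$. The summand of
type (a) is treated recursively, twice in each step; it is absent once some
$n_\alpha<L$. The worst-case cost $\mathcal C(N)$ for at most $N$ cells thus
satisfies
\[
\mathcal C(N)\le C_dk^3N+2m\,\mathcal C(N/L^d),
\]
with $\mathcal C(N)=0$ for $N<1$. Since $2m/L^d\le\frac12$, we get
$\mathcal C(N)\le2C_dk^3N$.

For general $\Lambda$ put $t=\Lambda/\Lambda_0$ and $A'=A+t\rho I$. Then
$A'\in\U(d,k,\Lambda_0)$, with $(1+t)\rho$ in place of $\rho$. Its Hermitian
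part satisfies $H\le H'\le(1+t)H$ and $t\rho I\le\frac t{1+t}H'$. The step
$x\leftarrow x+A'^{-1}(b-Ax)$ maps the error $y$ to the solution of
$A'y^+=t\rho y$. Testing with $y^+$ gives
$\|y^+\|_{H'}\le\frac t{1+t}\|y\|_{H'}$. The correction has $H'$-norm at most
$2\|y\|_{H'}$. So with a $\frac1{4(1+t)}$-solver for $A'$ the step still
contracts by $1-\frac1{2(1+t)}$. A number of steps depending only on $t$ gives
a $\frac12$-solver for $A$, which we repeat
$\lceil\log_2(1/\varepsilon)\rceil$ times.
\end{proof}

We now turn to the classical cycle \eqref{cycle}. For the rest of this section,
$A$ is doubly dominant, the hierarchy is $\kappa$-stable, and
$\omega=2\nu\tau\le1/(2\sqrt k)$. Constants $c,C>0$ depend only on $\gamma$ and
$k$. We write $\|X\|_{V_j}$ for the energy norm of an operator restricted to
$V_j$.

\begin{lemma}\label{basic}
For all $i,\ell$, all $x\in V_0$ and all $v\in V_i$,
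\begin{equation}\label{b1}
|T_\ell x|_\ell\le\|\pi_\ell x\|,\qquad\|\pi_\ell v\|\le|v|_i .
\end{equation}
If $g\in V_j$ is decomposed as in Definition \ref{stable} and $\ell\ge j$, then
\begin{equation}\label{b2}
\|\pi_\ell g\|\le\|g\|+2\sum_{i=j}^{\ell-1}|g_i|_i
\le3(\kappa\gamma^{\ell-j})^{1/2}\|g\| .
\end{equation}
Moreover, $M_\ell^{\nu_1}=I-K_\ell'T_\ell$ and
$M_\ell^{\nu_2}=I-K_\ell''T_\ell$, with operators on $V_\ell$ such that
\begin{equation}\label{b3}
|K_\ell'|_\ell+|K_\ell''|_\ell\le C\omega,\qquad
|K_\ell'+K_\ell''-\omega I|_\ell\le C\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $-Y_{pq}$ be the off-diagonal blocks and $Y_p$ the block row sums of the
Galerkin matrix on $V_\ell$. For $u,v\in V_\ell$,
\[
v^HAu=\sum_{p\ne q}v_p^HY_{pq}(u_p-u_q)+\sum_pv_p^HY_pu_p,\qquad
2\|u\|^2\ge\sum_{p\ne q}\|u_p-u_q\|_{Y_{pq}}^2+\sum_p\|u_p\|_{Y_p}^2 .
\]
The inequality comes from dropping the contribution of the column sums. By
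Cauchy--Schwarz, $|v^HAu|\le\|u\|\,|v|_\ell$, which gives the first part of
\eqref{b1}. The same bound holds for $A^H$. Hence for $\ell\ge i$ we have
$\|\pi_\ell v\|^2=\re\,(\pi_\ell v)^HAv\le\|\pi_\ell v\|\,|v|_i$, while
$\pi_\ell v=\pi_iv$ for $\ell<i$. Now \eqref{b2} follows from
$\pi_\ell g=g-\sum_{i<\ell}(g_i-\pi_\ell g_i)$.

For \eqref{b3}, write $D=D_\ell$, with blocks $D_{pp}$. By Cauchy--Schwarz,
\[
\|(D^{-1}L_sv)_p\|_{D_{pp}}^2\le\sum_{q\ne p}\|v_q\|_{Y_{pq}}^2
\le\sum_{q\ne p}\operatorname{tr}(D_{qq}^{-1}Y_{pq})\,\|v_q\|_{D_{qq}}^2 .
\]
The nonnegative matrix of traces is independent of $s$ and has column sums at
most $k$. Iterating this bound and using convexity gives
$|\sum_sW_s(\tau_sD^{-1}L_s)^r|_\ell\le(\tau\sqrt k)^r$ for $r\ge1$. By the
Neumann series, $M_\ell=I-K_\ell T_\ell$ with
$|K_\ell-2\tau I|_\ell\le C\tau^2$. Since $|T_\ell v|_\ell\le|v|_\ell$ on
$V_\ell$, expanding the powers of $M_\ell$ gives \eqref{b3}.
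\end{proof}

For small $\omega$ the cycle resembles a multirate time discretization of
$\dot x=-\sum_\ell\gamma^\ell T_\ell x$. The next lemma is a sectorial resolvent
estimate for this equation, although $A$ itself need not be uniformly
sectorial. For families $\mathbf u=(u_\ell)_{\ell<J}$ with $u_\ell\in V_\ell$,
put
\[
[\mathbf u,\mathbf v]=\sum_{\ell<J}\gamma^{-\ell}(u_\ell,v_\ell)_\ell,\qquad
[\mathbf u]=[\mathbf u,\mathbf u]^{1/2},\qquad \sigma=\frac1{64\gamma\kappa}.
\]
A subscript on a bracket restricts the range of $\ell$.

\begin{lemma}\label{sector}
Let $s\ne0$ with $\re s\ge-\sigma|s|$. Let $\pi_Jx=0$ and
$r_\ell=s^{-1}\gamma^\ell T_\ell x$, and suppose that
$x-\sum_{\ell<J}(f_\ell-r_\ell)\in V_J$ with $f_\ell\in V_\ell$. Then
$[\mathbf r]\le C\kappa[\mathbf f]$ and
$\|x\|\le C(\kappa|s|)^{1/2}[\mathbf f]$.
\end{lemma}

\begin{proof}
If $v-\sum_{\ell<J}v_\ell\in V_J$, then $v^HAx=s[\mathbf r,\mathbf v]$. Taking
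$v=x$ and real parts gives
\begin{equation}\label{s1}
\|x\|^2\le|s|\big([\mathbf r][\mathbf f]+\sigma[\mathbf r]^2\big).
\end{equation}
Let $q$ be the largest integer in $\{1,\dots,J\}$ with $\gamma^q\le|s|/4$, or
$q=0$ if there is none. Put $y=x-\sum_{\ell<q}(f_\ell-r_\ell)\in V_q$ and
$\Sigma=\sum_{\ell<q}|f_\ell-r_\ell|_\ell$. By \eqref{b1},
$\|y\|\le\|x\|+\Sigma$, and
\[
|r_\ell|_\ell\le\gamma^\ell|s|^{-1}(\|y\|+\Sigma)
\le\gamma^\ell|s|^{-1}(\|x\|+2\Sigma)\qquad(\ell<q).
\]
Summing gives $\Sigma\le\gamma^{q/2}[\mathbf f]+\frac14(\|x\|+2\Sigma)$.
Therefore
\[
\Sigma\le2\gamma^{q/2}[\mathbf f]+\tfrac12\|x\|,\qquad
[\mathbf r]_{<q}\le[\mathbf f]+|s|^{-1/2}\|x\| .
\]
If $q<J$, then $\gamma^{-q}\le4\gamma/|s|$. Decompose $y=\sum_{\ell\ge q}v_\ell$
as in Definition \ref{stable}. Computing $y^HAx$ from the two representations
of $y$ gives
$[\mathbf r,\mathbf f-\mathbf r]_{\ge q}=[\mathbf r,\mathbf v]_{\ge q}$. Hence
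$[\mathbf r]_{\ge q}\le[\mathbf f]+\kappa^{1/2}\gamma^{-q/2}\|y\|$. In all
cases, then,
\[
[\mathbf r]\le4\kappa^{1/2}\big([\mathbf f]+(\gamma/|s|)^{1/2}\|x\|\big).
\]
Squaring and inserting \eqref{s1} yields
$[\mathbf r]^2\le32\kappa([\mathbf f]^2+\gamma[\mathbf r][\mathbf f])
+\frac12[\mathbf r]^2$. This proves the first bound, and \eqref{s1} gives the
second.
\end{proof}

We transfer this estimate to the resolvents $X_\ell(z)=(I-z^{-1}E_\ell)^{-1}$.
With $\arg z\in[-\pi,\pi]$ and $\varphi(z)=\min(|\arg z|,1/\gamma)$, define
\begin{gather*}
\mathcal S=\{0\}\cup\{z\neq0:|z|\le e^{-\sigma\varphi(z)}\},\qquad
\Omega=\{z\ne1:e^{-\sigma\varphi(z)}\le|z|\le2\},\\
\mathcal A=\{z:|\arg z|\ge\pi/\gamma,\ e^{-\sigma/(2\gamma)}\le|z|\le2\}
\subset\Omega .
\end{gather*}
Since $\varphi(z^n)\le n\varphi(z)$, the set $\mathcal S$ is closed under powers
and $\Omega$ is closed under taking roots. The nonprincipal $\gamma$th roots of
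a point of $\Omega$ lie in $\mathcal A$, and
$\operatorname{dist}(\mathcal A,\mathcal S)\ge c/\kappa$.

We use three identities. First, $E_\ell$ preserves $V_\ell$ and fixes
$\ker\pi_\ell$ pointwise. So for a rational function $\psi$ with no pole at $1$
or on the spectrum of $E_\ell$,
\begin{equation}\label{id1}
\psi(E_\ell)=\psi(1)(I-\pi_\ell)+\psi(E_\ell)\pi_\ell .
\end{equation}
Second, by partial fractions,
\begin{equation}\label{id2}
(I-z^{-1}E^n)^{-1}=\frac1n\sum_{\zeta^n=z}(I-\zeta^{-1}E)^{-1}.
\end{equation}
Third, let $(I-z^{-1}E_\ell)x=h$, $y=x-K_\ell'T_\ell x$ and
$y'=z^{-1}E_{\ell+1}^\gamma y$. Then \eqref{cycle} gives
\begin{equation}\label{id3}
y'-K_\ell''T_\ell y'=x-h,\qquad y-y'=h-K_\ell'T_\ell x-K_\ell''T_\ell y' .
\end{equation}

Given $\Theta\ge1$, call level $\ell$ \emph{good} if the spectrum of
$E_\ell|_{V_\ell}$ lies in the interior of $\mathcal S$ and
$\|X_\ell(z)\|_{V_\ell}\le\Theta$ on $\mathcal A$. Level $J$ is good, because
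$E_J|_{V_J}=0$.

\begin{lemma}\label{resolvent}
There is $c>0$ with the following property. If $\kappa\Theta\omega\le c$ and all
levels $\ell>j$ are good, then $X_j(z)$ exists for $z\in\Omega$, and with
$\lambda$ the principal logarithm of $z$,
\begin{equation}\label{res}
\|X_j(z)\|_{V_j}\le C\big(\kappa(\omega|\lambda|)^{-1/2}+\kappa^{3/2}\Theta\big).
\end{equation}
\end{lemma}

\begin{proof}
The case $j=J$ is trivial. Otherwise we restrict to $V_j$ and renumber, so that
$j=0<J$. Let $(I-z^{-1}E_0)x_0=\lambda g$, and decompose $g$ as in Definition
\ref{stable}. It suffices to bound $\|x_0\|$ by $|\lambda|\,\|g\|$ times the
right side of \eqref{res}. Put $\lambda_\ell=\gamma^{-\ell}\lambda$,
$z_\ell=e^{\lambda_\ell}$ and $h_0=g$.

Suppose that $(I-z_\ell^{-1}E_\ell)x_\ell=\lambda_\ell h_\ell$ with $\ell<J$.
Form $y_\ell,y_\ell'$ as in \eqref{id3}, and set
\[
u_\ell=\lambda_\ell^{-1}(K_\ell'T_\ell x_\ell+K_\ell''T_\ell y_\ell'),\qquad
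h_{\ell+1}=h_\ell-u_\ell,\qquad
x_{\ell+1}=\lambda_{\ell+1}X_{\ell+1}(z_{\ell+1})h_{\ell+1}.
\]
Finally let $x=(I-\pi_J)h_J$. By \eqref{id3},
$y_\ell-y_\ell'=\lambda_\ell h_{\ell+1}$. So by \eqref{id2},
\begin{equation}\label{alias}
x_\ell-x_{\ell+1}=K_\ell'T_\ell x_\ell
+\lambda_{\ell+1}\sum_{\zeta^\gamma=z_\ell,\ \zeta\ne z_{\ell+1}}
X_{\ell+1}(\zeta)h_{\ell+1}.
\end{equation}
Put $t_\ell=\|g\|+\sum_{i\le\ell}(2|g_i|_i+|u_i|_i)$. By \eqref{b1} and
\eqref{b2}, $\|\pi_ih_{\ell+1}\|\le t_\ell$ for $i\le\ell+1$.

Since $y_\ell'-x_\ell=-K_\ell'T_\ell x_\ell-\lambda_\ell h_{\ell+1}$, the bounds
\eqref{b1} and \eqref{b3} give
\[
|\lambda_\ell u_\ell-\omega T_\ell x_\ell|_\ell
\le C\omega^2|T_\ell x_\ell|_\ell+C\omega|\lambda_\ell|t_\ell .
\]
As $\omega$ is small and $|u_\ell|_\ell\le t_\ell$, this implies
\begin{equation}\label{smooth}
\omega|T_\ell x_\ell|_\ell\le C|\lambda_\ell|t_\ell,\qquad
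|T_\ell x_\ell-\omega^{-1}\lambda_\ell u_\ell|_\ell\le C|\lambda_\ell|t_\ell .
\end{equation}
The roots $\zeta$ in \eqref{alias} lie in $\mathcal A$. By \eqref{id1} and
\eqref{smooth}, we therefore have
$\|\pi_i(x_\ell-x_{\ell+1})\|\le C\Theta|\lambda_\ell|t_\ell$ for $i\le\ell$.
Also $x_J=\lambda_J\pi_Jh_J+\lambda_J(1-e^{-\lambda_J})^{-1}x$, so that
$\|\pi_i(x_J-x)\|\le C|\lambda_J|t_{J-1}$. Summing, for $i<J$,
\begin{equation}\label{tail}
\|\pi_i(x_i-x)\|\le C\Theta|\lambda_i|\,\hat t_i,\qquad
\hat t_i=\sum_{\ell=i}^{J-1}\gamma^{i-\ell}t_\ell .
\end{equation}
Young's inequality for convolution with $(\gamma^{-n/2})_{n\ge0}$, applied
twice, gives
\begin{equation}\label{hardy}
\Big(\sum_{i<J}\gamma^{-i}\hat t_i^{\,2}\Big)^{1/2}
\le C\Big(\sum_{\ell<J}\gamma^{-\ell}t_\ell^2\Big)^{1/2}
\le C\big(\kappa^{1/2}\|g\|+[\mathbf u]\big).
\end{equation}

Let $s=\lambda/\omega$, so that $\re s\ge-\sigma|s|$. Put
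$r_i=s^{-1}\gamma^iT_ix$ and $\xi_i=r_i-u_i$. By
\eqref{smooth}--\eqref{hardy},
\[
[\boldsymbol\xi]\le C\Theta\omega\big(\kappa^{1/2}\|g\|+[\mathbf u]\big).
\]
Lemma \ref{sector} applies with $f_i=g_i+\xi_i$ and gives
$[\mathbf u]\le C\kappa(\kappa^{1/2}\|g\|+[\boldsymbol\xi])$. If
$\kappa\Theta\omega$ is small enough, these two bounds imply
$[\boldsymbol\xi]\le\kappa^{1/2}\|g\|$. Hence
$[\mathbf u]\le C\kappa^{3/2}\|g\|$, and Lemma \ref{sector} also gives
$\|x\|\le C\kappa|s|^{1/2}\|g\|$. Finally, \eqref{tail} with $i=0$ and
\eqref{hardy} give $\|x_0-x\|\le C\kappa^{3/2}\Theta|\lambda|\,\|g\|$.
\end{proof}

The bound \eqref{res} is larger than $\Theta$, so it does not yet close the
induction over the levels. We recover the loss by comparing several levels at
once.

\begin{theorem}\label{main2}
Let $A$ be doubly dominant, let $\gamma\ge2$, and let the hierarchy be
$\kappa$-stable. There are $c,C>0$, depending only on $\gamma$ and $k$, such
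that if $\nu\tau\le c\kappa^{-24}$, then the cycle \eqref{cycle} with smoothers
\eqref{baor} satisfies
\[
\|E_0^m\|_H\le\tfrac12\qquad\text{for all } m\ge C\kappa^3/(\nu\tau).
\]
\end{theorem}

\begin{proof}
Let $n=\gamma^q$ be the least power of $\gamma$ with $n\ge C_*\kappa^8$. The
large constant $C_*$ is fixed at the end, and the constants $C$ in the
estimates below do not depend on it. Assume $\omega\le n^{-3}$ and put
$\Theta=(n/\omega)^{1/2}$. Then $\Theta\ge n$ and $\omega\Theta\le1/n$.

Suppose that all levels $\ell>j$ are good. We show that level $j$ is good. By
Lemma \ref{resolvent}, \eqref{res} holds on every level $\ell\ge j$.

\emph{Removing the smoother on one level.}
Let $j\le\ell<J$ and $\tilde X_\ell(\zeta)=(I-\zeta^{-1}E_{\ell+1}^\gamma)^{-1}$.
For $\zeta\in\Omega$ with $|\log\zeta|\ge1/(\gamma n)$, the relations
\eqref{res}, \eqref{id1}, \eqref{id2} and \eqref{b2} give
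\[
\|X_\ell(\zeta)\|_{V_\ell}\le C\kappa^{3/2}\Theta,\qquad
\|\tilde X_\ell(\zeta)\|_{V_\ell}\le C\kappa^2\Theta .
\]
By the maximum principle, the second bound also holds for $|\zeta|\ge2$. For
$\zeta$ in either range, let $x,h\in V_\ell$ satisfy
$(I-\zeta^{-1}E_\ell)x=h$. The first identity in \eqref{id3} gives
$\|y'\|\le2\|x-h\|$, and the second then gives
\begin{equation}\label{compare}
\|x-\tilde X_\ell(\zeta)h\|\le C\omega\kappa^2\Theta(\|x\|+\|h\|).
\end{equation}
In the first range of $\zeta$ it follows that
\begin{equation}\label{diff}
\|X_\ell(\zeta)-\tilde X_\ell(\zeta)\|_{V_\ell}\le C\omega\kappa^{7/2}\Theta^2 .
\end{equation}

\emph{The spectrum.}
By \eqref{compare} with $h=0$, the operator $E_j|_{V_j}$ has no eigenvalue of
modulus at least $2$. It has none in $\Omega$. An eigenvalue $1$ would force
$\|X_j(z)\|_{V_j}\ge|z|/|z-1|$, contradicting \eqref{res} as $z\downarrow1$. So
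the spectrum lies in the interior of $\mathcal S$. On $\partial\mathcal S$ we
have $|\zeta|\le e^{-c|\arg\zeta|/\kappa}$. Hence for $\ell\ge j$ and $m\ge1$,
\eqref{res} gives
\begin{equation}\label{contour}
\int_{\partial\mathcal S}|\zeta|^{m-1}\|X_\ell(\zeta)\|_{V_\ell}\,|d\zeta|
\le C\big(\kappa^{3/2}(\omega m)^{-1/2}+\kappa^{5/2}\Theta/m\big).
\end{equation}

\emph{The bound on $\mathcal A$.}
Fix $z\in\mathcal A$ and let $j'=\min(j+q,J)$. For $j\le\ell\le j'$ put
$p_\ell=\gamma^{\ell-j}$ and $\Psi_\ell=(I-z^{-1}E_\ell^{p_\ell})^{-1}$, so that
$\Psi_j=X_j(z)$. By \eqref{id1} and \eqref{id2}, for $\ell<j'$,
\[
\Psi_\ell-\Psi_{\ell+1}=\frac1{p_\ell}\sum_{\zeta^{p_\ell}=z}
\big(X_\ell(\zeta)-\tilde X_\ell(\zeta)\big)\pi_\ell .
\]
All these roots satisfy $|\log\zeta|\ge1/(\gamma n)$. So \eqref{diff} and
\eqref{b2} yield
\[
\|\Psi_j-\Psi_{j'}\|_{V_j}\le C\omega\kappa^4n^{1/2}\Theta^2
\le C\kappa^4n^{-1/2}\Theta .
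\]
If $j'=J$, then $\Psi_{j'}=I$ on $V_{j'}$. Otherwise $p_{j'}=n$, and on $V_{j'}$
\[
\Psi_{j'}=I+\frac1{2\pi i}\int_{\partial\mathcal S}
\frac{\zeta^{n-1}}{z-\zeta^n}X_{j'}(\zeta)\,d\zeta ,
\]
because $|z-\zeta^n|\ge c/\kappa$ for all $\zeta\in\mathcal S$. Since
$(\omega n)^{-1/2}=\Theta/n\ge1$, the bound \eqref{contour} shows in both cases
that $\|\Psi_{j'}\|_{V_{j'}}\le C\kappa^{7/2}\Theta/n$. By \eqref{id1} and
\eqref{b2}, $\|\Psi_{j'}\|_{V_j}\le C\kappa^4n^{-1/2}\Theta$. Altogether,
\[
\|X_j(z)\|_{V_j}\le C\kappa^4n^{-1/2}\Theta\le\Theta
\]
if $C_*$ is large enough. Thus level $j$ is good, and by induction so is
level $0$.

Finally,
$E_0^m=\frac1{2\pi i}\int_{\partial\mathcal S}\zeta^{m-1}X_0(\zeta)\,d\zeta$.
The theorem follows from \eqref{contour} and $\Theta\le1/\omega$.
\end{proof}

\section{Applications to the solution of partial differential equations}
We first treat the matrices \eqref{euler}. For $d=2$ these are the block
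tridiagonal matrices of \cite[Section 4]{ZLX}.

\begin{theorem}\label{const}
Let $A$ be given by \eqref{euler}, with constant $\Phi_\alpha^\pm\ge0$ and
$\sum_\alpha(\Phi_\alpha^++\Phi_\alpha^-)>0$. Then \eqref{sys} can be solved to
relative energy error $\varepsilon\le\frac12$ in
$C_dk^3N\log(1/\varepsilon)$ operations, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
The matrix has the form \eqref{form} with $R_i=0$ and, on $\alpha$-edges,
$Q_e=\frac12(\Phi_\alpha^++\Phi_\alpha^-)$ and
$F_e=\frac12(\Phi_\alpha^+-\Phi_\alpha^-)$. If $u^HHu=0$, then
$(\Phi_\alpha^++\Phi_\alpha^-)u$ is constant along each line in direction
$\alpha$, including its ends outside $\Gamma$. It is therefore zero, and
summing over $\alpha$ gives $u=0$. So $H>0$ and $A\in\U(d,k,0)$, and Theorem
\ref{main1} applies.
\end{proof}

Next consider the system
\begin{equation}\label{pde}
\sum_{\alpha=1}^d\partial_\alpha(\Phi_\alpha u)+\Phi_0u=f,\qquad
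\Phi_\alpha(x)=\Phi_\alpha^+(x)-\Phi_\alpha^-(x),\quad\Phi_\alpha^\pm(x)\ge0,
\end{equation}
on a box divided into $N$ cubes of side $h$. The upwind finite volume scheme
uses the flux $\Phi_e^+u(e_-)-\Phi_e^-u(e_+)$, where $\Phi_e^\pm$ is the mean of
$\Phi_\alpha^\pm$ over the face crossed by $e$, and it uses the cell means of
$\Phi_0$. The values outside the box are prescribed and moved to the right-hand
side. This is the characteristic boundary condition.

\begin{theorem}\label{var}
Suppose that the $\Phi_\alpha^\pm$ are Lipschitz with constant $M$, that
$|\Phi_0|\le M$, and that Friedrichs' condition
$\re\Phi_0+\frac12\sum_\alpha\partial_\alpha\Phi_\alpha\ge c_0I$ holds almost
everywhere, with $c_0>0$. Then the upwind system for \eqref{pde} can be solved
to relative energy error $\varepsilon\le\frac12$ in
$Ck^3N\log(1/\varepsilon)$ operations, where $C$ depends only on $d$ and
$M/c_0$.
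\end{theorem}

\begin{proof}
Divide the cell balances by $h^{d-1}$. The matrix then has the form
\eqref{form} with $Q_e=\frac12(\Phi_e^++\Phi_e^-)$ and
$F_e=\frac12(\Phi_e^+-\Phi_e^-)$. By the divergence theorem, $R_i$ is $h$ times
the cell mean of $\Phi_0+\frac12\sum_\alpha\partial_\alpha\Phi_\alpha$. Hence
$\re R_i\ge c_0hI$ and $|R_i|\le(d+1)Mh$. A translation by one cell changes
$Q_e$ and $F_e$ by at most $Mh$. So $A\in\U(d,k,2(d+1)M/c_0)$ with $\rho=c_0h$,
and Theorem \ref{main1} applies.
\end{proof}

The positive part of a Hermitian matrix is its nearest point in the
semidefinite cone for the Frobenius norm. The spectral splitting of a Lipschitz
$\Phi_\alpha$ is therefore Lipschitz, even where eigenvalues cross or change
sign.

For the classical cycle we use dyadic aggregates. On level $\ell$, divide each
coordinate range into intervals of length $2^\ell$, attach the remainder to the
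last interval, and take products. Stop at
$J=\lfloor\log_2\min_\alpha n_\alpha\rfloor$.

\begin{theorem}\label{classical}
Let $A$ be an upwind matrix with $R_i=0$ and
$\sum_\alpha(F_{(i,i+\e_\alpha)}-F_{(i-\e_\alpha,i)})=0$ for all $i$. Suppose
that $\theta Q\le Q_e\le Q$ for all $e$, with $Q>0$ and $\theta>0$. Let
$\gamma\ge3$. There are $c,C>0$, depending only on $d,k,\gamma,\theta$, such
that for $\nu\tau\le c$ the classical cycle on dyadic aggregates satisfies
$\|E_0^m\|_H\le\frac12$ for all $m\ge C/(\nu\tau)$. For $d=2$, $\gamma=3$ and
block Jacobi smoothing, one cycle costs $O(\nu k^3N)$ operations.
\end{theorem}

\begin{proof}
The off-diagonal blocks are $-Q_e\pm F_e\le0$. The block row and column sums
would vanish if the blocks for cells outside $\Gamma$ were included. So $A$ is
doubly dominant. The block of $D_\ell$ for an aggregate is the sum of $Q_e$ over
the edges that leave it.

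Let $\Pi_\ell$ take means over the aggregates of level $\ell$. Let
$\mathcal E(v)$ be the sum of $\|\partial_ev\|_Q^2$ over the edges with both
ends in $\Gamma$, so that $\mathcal E(v)\le\|v\|^2/\theta$. Take $g\in V_j$ and
$\ell\ge j$. On a line, the difference of the means of $g$ over two adjacent
intervals of level $\ell$ is bounded by the sum of $\|\partial_eg\|_Q$ over
their union. This sum has fewer than $4\cdot2^{\ell-j}$ nonzero terms, and each
edge lies in at most two such unions. Averaging in the other directions does
not increase sums of squares. Hence
\[
\mathcal E(\Pi_\ell g)\le8\cdot2^{\ell-j}\,\mathcal E(g).
\]
Put $g_\ell=(\Pi_\ell-\Pi_{\ell+1})g$ for $j\le\ell<J$, and $g_J=\Pi_Jg$. An
aggregate of level $\ell+1$ is a connected union of at most $3^d$ aggregates of
level $\ell$. Two adjacent ones are joined by at least $2^{\ell(d-1)}$ edges,
and at most $2d\,2^{(\ell+1)(d-1)}$ edges leave each of them. Therefore
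$|g_\ell|_\ell^2\le C_d\,\mathcal E(\Pi_\ell g)$. The hierarchy is thus
$\kappa$-stable with $\kappa=8C_d\theta^{-1}\sum_{i\ge0}(2/\gamma)^i$, and
Theorem \ref{main2} applies.

For $d=2$ and $\gamma=3$, level $\ell$ has at most $N/4^\ell$ cells and is
visited $3^\ell$ times. The coarsest matrix is block tridiagonal. This gives
the stated cost.
\end{proof}

\section{Examples}
The following examples are worked by hand; no computations are reported.

\begin{example}
In symmetrizing variables, the planar Euler equations linearized at velocity
$(u,v)$ and sound speed $c>0$ have the flux matrices
\[
\Phi_1=\begin{bmatrix}u&c&0&0\\c&u&0&0\\0&0&u&0\\0&0&0&u\end{bmatrix},\qquad
\Phi_2=\begin{bmatrix}v&0&c&0\\0&v&0&0\\c&0&v&0\\0&0&0&v\end{bmatrix}.
\]
They have a common null vector only if $u=v=0$. With the spectral splitting,
Theorem \ref{const} therefore applies to every nonzero velocity, with one and
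the same constant. Theorem \ref{classical} applies if $u,v\notin\{0,\pm c\}$,
with constants that depend on the state.

Linearization at a smooth nonconstant flow with positive density and pressure
gives a system \eqref{pde}. An implicit time step $\Delta t$ adds a positive
definite term of order $1/\Delta t$ to $\Phi_0$. Theorem \ref{var} then applies
to every fixed $\Delta t$ below a threshold that depends on the flow but not on
$h$. Sonic lines, stagnation points and closed streamlines are allowed.
\end{example}

\begin{example}
The definiteness assumption in Theorem \ref{classical} cannot be dropped. This
is the alignment effect described in \cite{Mu}. In the previous example take
$u>0$, $v=0$ and an $n\times n$ grid with $n$ even. Consider an error whose
first three components vanish and whose fourth is $(-1)^{i_2}\phi(i_1)$. Its
residual sums to zero over every $2\times2$ aggregate, so all coarse
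corrections vanish. A block Jacobi step replaces $\phi(i)$ by
$(1-\tau)\phi(i)+\tau\phi(i-1)$, where $\phi(0)=0$.

Start with $\phi\equiv1$ on $\{1,\dots,n\}$. After $m<n/\nu$ cycles we still
have $\phi(n)=1$, so the outflow edges alone carry half of the initial squared
energy norm. Thus $\|E_0^m\|_H\ge1/\sqrt2$ for all $m<n/\nu$, whatever $\gamma$
and $\tau$ are. Theorem \ref{const} solves the same system at linear cost.
\end{example}

\section{Conclusions}
First-order upwind systems on Cartesian grids in a box, with characteristic
boundary conditions, can be solved at linear cost in every dimension. It
suffices that the coefficients be constant with a nonsingular diagonal block,
or Lipschitz and positive in the sense of Friedrichs. Degenerate waves do not
affect the bound. When the numerical viscosity is uniformly definite and the
fluxes are divergence free, the sufficiently damped classical cycle of index
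three already converges at a mesh-independent rate.

The proofs require a large coarsening factor in the first method and very
strong damping in the second, and we make no claim about practical efficiency.
Realistic parameter values, wall boundary conditions, higher-order schemes, and
coefficients that are both discontinuous and degenerate are not covered.

\end{document}
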